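\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\ut}{{\underline t}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ass}[2]{\par\medskip\noindent(#1) {\it #2}\par\medskip}

\title{\bf Time discretization of Borel Markov controls acting on lower order terms: sharp rates for long run functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Borel Markov control of a continuous time Markov process is read at the times $nh$ and held constant in between. We estimate the resulting error in the average reward per unit time, in the invariant measure and, for bounded rewards, in the long run risk sensitive functional. Suppose that the control perturbs a smoothing semigroup by a term of order $\kappa<1$. Under moment and regularity conditions, and solvability of the Poisson equations of the continuous time process, the error is $O(h^{1-\kappa})$, plus an explicit distance if the control is changed as well. The exponent is sharp for every $\kappa\in[1/2,1)$. We verify all assumptions for diffusions in $\R^d$ with Lipschitz coefficients and bounded, uniformly nondegenerate, uncontrolled noise. For each risk factor this gives the rate $\sqrt h$, uniformly over all Borel controls that satisfy a fixed dissipativity inequality. If all controls satisfy it, and the gradient of the drift and the reward are Lipschitz in the state, then optimal controls have the rate $h$.
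\end{abstract}

\section{INTRODUCTION}

Let $E$ be a Polish space, $U$ a compact metric space of actions, and $\cU$ the set of Borel maps $u:E\to U$, the Markov controls. For a step $h>0$ put $\ut=h\lfloor t/h\rfloor$, and for $h=0$ put $\ut=t$. To $u\in\cU$ and $h\ge0$ there corresponds an $(F_t)$-progressively measurable process $(X_t)$ driven by the action $a_t=u(X_\ut)$. Thus $h=0$ means continuous feedback, and $h>0$ means that the action is held between observations. We write $\EE_x^{h,u}$ for the expectation when $X_0=x$, and we suppose that the time homogeneous Markov property holds at the times $\ut$. The transition semigroup for $h=0$ is denoted by $P^u_t$.

\begin{example}\label{ex1}
Let $E=\R^d$ and
\begin{equation}\label{sde}
dX_t=b(X_t,u(X_\ut))\,dt+\sigma(X_t)\,dW_t ,
\end{equation}
where $b$ is continuous in the action, $\Sigma=\sigma\sigma^T$, and for some $\Lambda\geq 1$
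\[
|b(x,a)-b(y,a)|+\|\sigma(x)-\sigma(y)\|\le\Lambda|x-y|,\quad
|b(0,a)|+\|\sigma(x)\|\le\Lambda,\quad \Sigma(x)\ge\Lambda^{-1}I .
\]
The equation has a unique strong solution (for $h=0$ see \cite[Theorem 2.2.12]{ABG}). In this example $\cU_0$ is the set of all Borel controls with
\begin{equation}\label{diss}
x\cdot b(x,u(x))\le\Lambda-\Lambda^{-1}|x|^2,\qquad x\in\R^d .
\end{equation}
\end{example}

Given a Borel reward $c:E\times U\to\R$, put $c^u(x)=c(x,u(x))$. We study the {\it average reward per unit time}
\begin{equation}
J^h_x(u)=\liminf_{t\to\infty}\frac1t\,\EE^{h,u}_x\int_0^tc^u(X_{\underline s})\,ds
\end{equation}
and, for bounded $c$ and $\alpha\ne0$, the {\it long run risk sensitive} functional
\begin{equation}
I^{\alpha,h}_x(u)=\liminf_{t\to\infty}\frac1{\alpha t}\ln\EE^{h,u}_x\exp\Big\{\alpha\int_0^tc^u(X_{\underline s})\,ds\Big\}.
\end{equation}
For $h>0$ the integrals are Riemann sums along the chain $(X_{nh})$. We omit the index $h$ when $h=0$, and we set $I^{0,h}_x=J^h_x$.

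Stettner \cite{S}, continuing the discrete time study \cite{S0}, takes $h=2^{-m}$ and a pointwise convergent sequence $u_n\to u$. His main result, Theorem 2 of \cite{S}, asserts that $J^h_x(u_n)\to J_x(u)$ as $n,m\to\infty$, and that $J_x(u_n)\to J_x(u)$. No rate is given. The argument assumes that the discretized chains are ergodic uniformly in $m$, and that their time one kernels and rewards converge to those of the continuous time process. The risk sensitive results of \cite{S} require uniform mixing on the whole state space.

We replace these limits by the estimate
\begin{equation}\label{main}
|I^{\alpha,h}_x(v)-I^\alpha_x(u)|\le C\big(h^{1-\kappa}+\rho(u,v)\big),
\end{equation}
and we prove the same bound for invariant measures in weighted variation norms (Theorems \ref{t1} and \ref{t2}). Here $\kappa<1$ is the order of the controlled part of the generator relative to a smoothing reference semigroup, and $\rho$ is an explicit distance between controls. We assume a moment bound, a regularity condition for constant actions, and solvability of the Poisson equation of $u$ in continuous time. We assume no regularity of $u$ or $v$, and neither mixing nor convergence of the discretized chains.

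For Example \ref{ex1} we verify all these assumptions, with $\kappa=1/2$ and constants uniform over $\cU_0$. Hence, for every risk factor,
\[
\sup_{u\in\cU_0}|I^{\alpha,h}_x(u)-I^\alpha_x(u)|\le C\sqrt h
\]
(Theorem \ref{t3}; for $\alpha=0$ the reward may grow polynomially). If $\cU_0=\cU$, and $\nabla_xb$ and $c$ are Lipschitz in $x$, then every optimal control has the rate $h$, however discontinuous it is (Theorem \ref{t4}). Theorem \ref{t5} gives examples that attain these exponents (for $\kappa\ge1/2$), and shows that uniform convergence can fail when the diffusion coefficient is controlled. Our hypotheses are structural and do not follow from those of \cite{S}. That paper allows arbitrary approximating kernels, and it states its diffusion example with local Lipschitz and ellipticity conditions.

For diffusions, Pradhan and Y\"uksel prove continuity of the average cost in the control \cite{PY1} and near optimality of discrete time approximations \cite{PY2}, both qualitatively; see also \cite{BKPY}. For optimal values over a finite horizon, with possibly degenerate controlled noise, piecewise constant controls were shown to have order $1/6$ in \cite{K2} and $1/4$ in \cite{JPR}. Pham, Zhang and Zhu \cite{PZZ} obtain the error $h|\ln h|$ for the entropy regularized optimal feedback of a discounted problem, with a constant that blows up as the regularization is removed. The closest result for measurable coefficients is due to Bencheikh and Jourdain \cite{BJ}: on a finite interval, the Euler scheme with bounded measurable drift and additive noise has order $1/2$ in total variation. We know of no earlier rate for long run functionals that is uniform over Borel controls.

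Several ideas used below are borrowed. Duhamel's formula is used to avoid regularity of the drift in \cite{BJ}. Time derivatives of the heat kernel are used to estimate Riemann sums of measurable functions in \cite{GK}. Long run errors are derived from Poisson equations and eigenfunctions, for smooth coefficients, in \cite{MST} and \cite{FS}. Lemma \ref{l6} is an elementary form of the perturbation theory with a drift condition found in \cite{FHL}.

\section{A discrete Dynkin formula}

Fix a Borel function $V:E\to[1,\infty)$; the choice $V\equiv1$ is allowed. For $q\ge2$ let $\cB_q$ be the space of Borel functions with $\|f\|_q=\sup|f|/V^q<\infty$, and let $\cB=\bigcup_q\cB_q$. For a signed measure put $\|\nu\|_q=\int V^qd|\nu|$. We always suppose that $|c(x,a)|\le CV^q(x)$ for some $q$. Fix also $\cU_0\subset\cU$ and $h_0\in(0,1]$. From now on controls belong to $\cU_0$ and $0\le h\le h_0$. Constants $C$ may depend on exponents of $V$, on $\alpha$ and $c$, and on the constants in the assumptions. They never depend on $h$ or $x$, and they depend on controls only through the constants in the assumptions.

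We begin with a moment bound.

\ass{Lyap}{There is $\gamma>0$ such that $\EE^{h,u}_xV^q(X_t)\le e^{-\gamma qt}V^q(x)+C_q$ for all $q\ge2$ and $t\ge0$.}

The next two assumptions say that the control is a lower order perturbation.

\ass{Per}{There are a Markov transition semigroup $(S_t)$ and signed kernels $K^a_t(x,dy)$, jointly Borel and acting on $\cB$, with $K^a_{t+s}=K^a_tS_s$, such that for $f\in\cB$ and $s<t$
\[
\EE^{h,u}_x[f(X_t)\mid F_s]=S_{t-s}f(X_s)+\int_s^t\EE^{h,u}_x[K^{a_r}_{t-r}f(X_r)\mid F_s]\,dr .
\]}

\ass{Sm}{There is $\kappa\in[0,1)$ such that for $f\in\cB_q$ the functions $S_tf(x)$ and $K^a_tf(x)$ are of class $C^2$ in $t>0$, and for $j=0,1,2$, $a\in U$ and $0<t\le2$
\[
\|\partial_t^jS_tf\|_q\le C_qt^{-j}\|f\|_q,\qquad
\|\partial_t^jK^a_tf\|_{q+1}\le C_qt^{-j-\kappa}\|f\|_q .
\]}

In Example \ref{ex1}, $S_t$ will be the semigroup of the diffusion without drift, and $K^a_t=b(\cdot,a)\cdot\nabla S_t$. The loss of one power of $V$ makes room for an unbounded drift.

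We write $w\in\cD$ and $Aw=g$ if $w,g\in\cB$ and $S_tw=w+\int_0^tS_sg\,ds$ for all $t$. The choice of $g$ is regarded as part of the data. Put $[w]_q=\|w\|_q+\|Aw\|_q$. Since $K^a_tw-K^a_sw=\int_s^tK^a_rAw\,dr$, the limit
\begin{equation}\label{B}
B^aw:=\lim_{s\to0}K^a_sw=K^a_tw-\int_0^tK^a_rAw\,dr
\end{equation}
exists, and $\|B^aw\|_{q+1}\le C[w]_q$. Let $L^a=A+B^a$, $B^uw(x)=B^{u(x)}w(x)$ and $L^u=A+B^u$. Apply (Per) to $w$, insert (\ref{B}), change the order of integration and use (Per) for $Aw$. This gives Dynkin's formula: $w(X_t)-\int_0^tL^{a_r}w(X_r)\,dr$ is a martingale.

For the rest of this section fix $v\in\cU_0$, write $\EE=\EE_x^{h,v}$, and put $T=h\lceil1/h\rceil\in[1,2]$, with $T=1$ if $h=0$. Let $k$ be a bounded Borel function, $\xi_t=k(X_\ut)$ and $Z_t=\exp\int_0^t\xi_r\,dr$. Constants may depend on a bound for $|k|$. If $Y_r-\int_0^ry_s\,ds$ is a martingale on $[0,t]$ and $\EE\int_0^t|y_s|ds<\infty$, then writing $Z_t=1+\int_0^t\xi_rZ_r\,dr$ and conditioning on $F_r$ gives
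\begin{equation}\label{prod}
\EE Z_tY_t=\EE Y_0+\int_0^t\EE Z_r(y_r+\xi_rY_r)\,dr .
\end{equation}
By (Per) we may take $Y_r=S_{t-r}f(X_r)$, which yields
\begin{equation}\label{duh}
\EE Z_tf(X_t)=S_tf(x)+\int_0^t\EE Z_r\,(K^{a_r}_{t-r}+\xi_rS_{t-r})f(X_r)\,dr .
\end{equation}

\begin{lemma}\label{l1}
Let $h>0$ and $0\le\theta<1$. Let $\phi$ vanish on $(-\infty,0]$, be of class $C^2$ on $(0,2]$, and satisfy $|\phi(t)|+t^2|\phi''(t)|\le t^{-\theta}$ there. For $0\le r<T$ and $\delta_r=\underline r+h-r$ we have
\[
\Big|\int_0^T\big(\phi(t-r)-\phi(\ut-r)\big)dt\Big|\le Ch\,\delta_r^{-\theta}.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_r\in(0,h]$ and $T-r=\delta+nh$. The integral equals
$\int_0^{\delta+nh}\phi-h\sum_{i=0}^{n-1}\phi(\delta+ih)$.
The part of $\int\phi$ over $(0,\delta+h]$ is at most $Ch^{1-\theta}$ in modulus, and the term $i=0$ is at most $h\delta^{-\theta}$. If $n\ge2$, what remains is the error of the left Riemann sum on $[\delta+h,\delta+nh]$. This sum differs from the trapezoidal sum by at most $h^{1-\theta}$. The trapezoidal error is at most $\frac{h^2}8\int_h^2|\phi''|\le h^{1-\theta}$. Finally, $h^{1-\theta}\le h\delta^{-\theta}$.
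\end{proof}

We shall measure small functions by
\[
N_q(f)=\int_0^1t^{-\kappa}\|S_tf\|_q\,dt .
\]
Note that $|f|\le f'$ implies $N_q(f)\le N_q(f')$.

\begin{lemma}\label{l2}
Under (Lyap), (Per) and (Sm), for $f\in\cB_q$ we have
\begin{align}
\Big|\int_0^T\EE\big[Z_tf(X_t)-Z_\ut f(X_\ut)\big]dt\Big|&\le Ch^{1-\kappa}\|f\|_qV^{q+1}(x),\label{quad}\\
\Big|\int_0^T\EE Z_\ut f(X_\ut)\,dt\Big|&\le C\big(h^{1-\kappa}\|f\|_q+N_q(f)\big)V^{q+1}(x).\label{occ}
\end{align}
If $\|f\|_q\le1$ and
\begin{equation}\label{extra}
\|\partial_t^jK^a_tf\|_{q+1}\le t^{-j}\qquad(j=0,2,\ a\in U,\ 0<t\le2),
\end{equation}
then the left side of (\ref{quad}) is at most $ChV^{q+1}(x)$.
\end{lemma}

\begin{proof}
For $h=0$ the left side of (\ref{quad}) vanishes. For $h>0$, use (\ref{duh}) at the times $t$ and $\ut$, and integrate in $t$ first. The grid point $\ut=0$ contributes $h|f(x)|$. Apply Lemma \ref{l1} with $\theta=0$ and $r=0$ to $\phi(t)=S_tf(x)$. For each fixed $r$ and each trajectory, apply it with $\theta=\kappa$ to $\phi(t)=(K^{a_r}_t+\xi_rS_t)f(X_r)$. By (Sm), the left side of (\ref{quad}) is then at most
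\[
C\|f\|_q\Big(hV^q(x)+\int_0^Th\,\delta_r^{-\kappa}\,\EE V^{q+1}(X_r)\,dr\Big).
\]
Since $\int_0^Th\delta_r^{-\kappa}dr=Th^{1-\kappa}/(1-\kappa)$, (Lyap) gives (\ref{quad}). Under (\ref{extra}) the same argument works with $\theta=0$.

Next, $\|S_tf\|_q+\|K^a_tf\|_{q+1}\le Ct^{-\kappa}\|S_{t/2}f\|_q$ for $t\le2$. So (\ref{duh}) gives $\int_0^T|\EE Z_tf(X_t)|dt\le CN_q(f)V^{q+1}(x)$. Together with (\ref{quad}) this proves (\ref{occ}).
\end{proof}

The last assumption of this section concerns only the reference semigroup and constant actions.

\ass{Reg}{For $w\in\cD$ with $[w]_q\le1$ and for $0<s\le1$ there is $\omega\in\cB$ such that $|S_sB^aw-B^aw|\le\omega$ for all $a\in U$, and $N_{q+2}(\omega)\le C_qs^{1-\kappa}$.}

\begin{proposition}\label{p1}
Under (Lyap), (Per), (Sm) and (Reg), for $w\in\cD$ with $[w]_q\le1$ we have
\begin{equation}\label{dyn}
\Big|\EE Z_Tw(X_T)-w(x)-\int_0^T\EE Z_\ut\,(L^vw+kw)(X_\ut)\,dt\Big|\le Ch^{1-\kappa}V^{q+3}(x).
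\end{equation}
If moreover $f=Aw$ satisfies (\ref{extra}), and $B^aw\in\cD$ with $[B^aw]_q\le1$ for all $a$, then $h^{1-\kappa}$ can be replaced by $h$.
\end{proposition}

\begin{proof}
By Dynkin's formula and (\ref{prod}),
\[
\EE Z_Tw(X_T)-w(x)=\int_0^T\EE Z_tAw(X_t)\,dt+\int_0^T\EE Z_tf_{X_\ut}(X_t)\,dt,
\qquad f_y:=B^{v(y)}w+k(y)w .
\]
This settles the case $h=0$, so let $h>0$. In the first integral Lemma \ref{l2} replaces $t$ by $\ut$ with the required error. In the second, replacing $Z_t$ by $Z_\ut$ costs $ChV^{q+1}(x)$. By the Markov property it remains to estimate
\begin{equation}\label{rem}
\int_0^h\sum_{ih<T}\EE Z_{ih}\,|e_s(X_{ih})|\,ds,\qquad e_s(y)=\EE_y^{h,v}f_y(X_s)-f_y(y).
\end{equation}
For fixed $y$ the action in $f_y$ is constant, and $\|f_y\|_{q+1}\le C$. By (Per) and (Sm),
$|\EE_y^{h,v}f_y(X_s)-S_sf_y(y)|\le Cs^{1-\kappa}V^{q+2}(y)$. Also $|S_sw-w|\le CsV^q$. Hence, for fixed $s$ and with $\omega$ from (Reg),
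\[
|e_s|\le Cs^{1-\kappa}V^{q+2}+\omega .
\]
We may replace $\omega$ by $\min(\omega,CV^{q+1})$. Then (\ref{occ}), with $q+2$ in place of $q$, gives
$h\sum_i\EE Z_{ih}|e_s(X_{ih})|\le Ch^{1-\kappa}V^{q+3}(x)$ for each $s\le h$. This bounds (\ref{rem}). Under the additional assumptions $f_y\in\cD$ and $[f_y]_q\le C$, so Dynkin's formula gives $|e_s|\le CsV^{q+1}$, and (\ref{rem}) is at most $ChV^{q+1}(x)$.
\end{proof}

\section{Average reward per unit time problem}

In this section and the next, (Lyap), (Per), (Sm) and (Reg) are in force. To compare different controls we add

\ass{Cont}{There is a Borel function $m(x,a,a')$ with $0\le m\le CV$, $m(x,a,a)=0$ and $m(x,a,a')\to0$ as $a'\to a$, such that $|B^aw(x)-B^{a'}w(x)|\le C_q\,m(x,a,a')V^q(x)[w]_q$ for $w\in\cD$.}

Define
\[
d_{u,v}(x)=m(x,u(x),v(x))+|c^u(x)-c^v(x)|,\qquad \rho_r(u,v)=N_{3r}(V^rd_{u,v}).
\]
We consider only $r\geq2$ so large that $d_{u,v}\le CV^r$ for all $u,v$. Clearly $\rho_r(u,u)=0$.

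\begin{lemma}\label{l3}
Suppose that $S_t$ is strong Feller for $t>0$, that the sets $\{V\le R\}$ are relatively compact, and that $c$ is continuous in the action. If $u_n\to u$ pointwise, then $\rho_r(u,u_n)\to0$.
\end{lemma}

\begin{proof}
The functions $f_n=V^r\sup_{j\ge n}d_{u,u_j}\le CV^{2r}$ decrease to $0$. For $M>0$ we have $f_n\le f_n\wedge M+CM^{-1/2}V^{3r}$. By Dini's theorem $S_t(f_n\wedge M)\to0$ uniformly on each set $\{V\le R\}$. These functions are bounded by $M$, so they tend to $0$ in $\cB_{3r}$. Letting $M\to\infty$ gives $\|S_tf_n\|_{3r}\to0$, and dominated convergence in $t$ finishes the proof.
\end{proof}

Ergodicity is needed for one control $u$ only, and only in continuous time.

\ass{Poi}{There is a probability measure $\mu^u$, with all $\|\mu^u\|_q$ finite, and for each $q$ there are $q'$ and $C_q$ such that for every $f\in\cB_q$ the equation $L^uw=\mu^u(f)-f$ has a solution $w\in\cD$ with $[w]_{q'}\le C_q\|f\|_q$.}

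When the perturbation does not increase the weight, this follows from geometric ergodicity.

\begin{lemma}\label{l4}
Suppose that $\|K^a_tf\|_q\le C_qt^{-\kappa}\|f\|_q$ for $t\le2$, as is the case when $V\equiv1$. If $w,f\in\cB_q$ and $P^u_tw=w+\int_0^tP^u_sf\,ds$ for all $t$, then $w\in\cD$, $L^uw=f$ and $[w]_q\le C(\|w\|_q+\|f\|_q)$. In particular (Poi) holds if, for every $q$,
\begin{equation}\label{geo}
\|P^u_tf-\mu^u(f)\|_q\le C_qe^{-t/C_q}\|f\|_q .
\end{equation}
\end{lemma}

\begin{proof}
The norms of $S_t$ and $K^a_t$ on $\cB_q$ grow at most exponentially as $t\to\infty$. So for large $\eta$ the operator $Gg(x)=\int_0^\infty e^{-\eta t}K^{u(x)}_tg(x)\,dt$ has norm at most $1/2$. Put $g=(I-G)^{-1}(\eta w-f)$ and $\tilde w=\int_0^\infty e^{-\eta t}S_tg\,dt$. Then $\tilde w\in\cD$, $A\tilde w=\eta\tilde w-g$ and $B^u\tilde w=Gg$, so $(\eta-L^u)\tilde w=\eta w-f$. By Dynkin's formula and the hypothesis, $\tilde w$ and $w$ both equal $\int_0^\infty e^{-\eta t}P^u_t(\eta w-f)\,dt$. This proves the first claim. For the second, apply it to $w=\int_0^\infty(P^u_tf-\mu^u(f))\,dt$.
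\end{proof}

We can now state the main result.

\begin{theorem}\label{t1}
Assume (Lyap), (Per), (Sm), (Reg) and (Cont), and let $u\in\cU_0$ satisfy (Poi). Then $J_x(u)=\mu^u(c^u)$. For every $q$ and every sufficiently large $r$ there is $C$ such that, for all $v\in\cU_0$, $0\le h\le h_0$ and $x\in E$,
\begin{equation}\label{t1a}
|J^h_x(v)-J_x(u)|\le C\big(h^{1-\kappa}+\rho_r(u,v)\big),
\end{equation}
and every invariant probability measure $\mu^v_h$ of the process $(X_\ut)$ controlled by $v$ satisfies
\begin{equation}\label{t1b}
\|\mu^v_h-\mu^u\|_q\le C\big(h^{1-\kappa}+\rho_r(u,v)\big).
\end{equation}
The threshold for $r$ and the constant $C$ depend on $u$ only through the constants in (Poi).
\end{theorem}

\begin{proof}
Put $\varepsilon=h^{1-\kappa}+\rho_r(u,v)$ and $\lambda=\mu^u(c^u)$. Let $w$ solve $L^uw=\lambda-c^u$ with $[w]_{q'}\le C$, and take $r\ge q'$. Then
\[
L^vw+c^v-\lambda=\Delta:=(B^v-B^u)w+c^v-c^u,\qquad|\Delta|\le CV^rd_{u,v}.
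\]
Use (\ref{dyn}) with $k=0$, and (\ref{occ}) for $\Delta$ with the exponent $3r$. This gives
\begin{equation}\label{block}
\Big|\EE^{h,v}_xw(X_T)-w(x)+\EE^{h,v}_x\int_0^T\big(c^v(X_\ut)-\lambda\big)dt\Big|\le C\varepsilon V^{3r+1}(x).
\end{equation}
Apply this at the points $X_{iT}$, $i<n$, take expectations, add, and divide by $nT$. By (Lyap), $\EE_x^{h,v}|w(X_t)|$ and $\EE_x^{h,v}|c^v(X_t)|$ are bounded in $t$, and $\limsup_i\EE_x^{h,v}V^{3r+1}(X_{iT})\le C$. Hence $|J^h_x(v)-\lambda|\le C\varepsilon$. For $v=u$ and $h=0$ this says $J_x(u)=\lambda$, and (\ref{t1a}) follows.

Let $\mu$ be invariant. For $\ell\ge2$ and $M>0$, Jensen's inequality gives
$\mu(V^\ell\wedge M)\le\mu\big((e^{-\gamma\ell nT}V^\ell+C_\ell)\wedge M\big)$.
Letting $n\to\infty$ and then $M\to\infty$ we get $\mu(V^\ell)\le C_\ell$. For $\|f\|_q\le1$, the derivation of (\ref{block}) applies with $f$ in place of both $c^u$ and $c^v$. Integrating the result with respect to $\mu$ gives $|\mu(f)-\mu^u(f)|\le C\varepsilon$, which is (\ref{t1b}).
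\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{t1} and Lemma \ref{l3}, let $u_n\in\cU_0$ converge pointwise to $u$, and let $0\le h_n\to0$. Then $J^{h_n}_x(u_n)\to J_x(u)$ uniformly in $x$, with no restriction on the relative speed of the two sequences.
\end{corollary}

\section{Risk sensitive control}

Let now $c$ be bounded and $\alpha\ne0$. The Poisson equation is replaced by its multiplicative form.

\ass{Eig}{There are $\lambda\in\R$ and $\psi\in\cD$ such that $L^u\psi+\alpha(c^u-\lambda)\psi=0$ and $\inf_{V\le R}\psi>0$ for every $R$.}

The constants in (Eig) are a bound for $|\lambda|$, an exponent $q$ with a bound for $[\psi]_q$, and lower bounds for these infima. On a bounded state space, the continuous time form of the condition (uEquiv) of \cite{S} is sufficient.

\begin{lemma}\label{l5}
Let $V\equiv1$ and suppose that
\begin{equation}\label{ratio}
P^u_1(x,\cdot)\le MP^u_1(x',\cdot),\qquad x,x'\in E .
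\end{equation}
Then (Poi) and (Eig) hold, with constants that depend on $u$ only through $M$.
\end{lemma}

\begin{proof}
Doeblin's condition holds, so we have (\ref{geo}) and hence (Poi). Let $Q_tf(x)=\EE_x^{0,u}[e^{\alpha\int_0^tc^u(X_s)ds}f(X_t)]$. For $f\ge0$ we have $Q_1f(x)\le M'Q_1f(x')$, where $M'=Me^{2|\alpha|\sup|c|}$. Consider the cone of bounded functions with positive infimum, with Hilbert's projective metric, which is complete. Its image under $Q_1$ has finite diameter, so $Q_1$ is a strict contraction by Birkhoff's theorem \cite{Bi}. Thus $Q_1$ has a unique eigenfunction $\psi$ in the cone with $\sup\psi=1$, and $\psi\ge1/M'$. By uniqueness and the semigroup property, $Q_t\psi=e^{\alpha\lambda t}\psi$ with $|\lambda|\le\sup|c|$. So $e^{\alpha\int_0^t(c^u(X_s)-\lambda)ds}\psi(X_t)$ is a martingale. Formula (\ref{prod}) with $k=\alpha(\lambda-c^u)$ gives $P^u_t\psi=\psi+\int_0^tP^u_s(k\psi)\,ds$, and Lemma \ref{l4} applies.
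\end{proof}

Return to general $V$. Take $\lambda\in\R$ and $\psi\in\cB_q$ with $\inf_{V\le R}\psi>0$ for every $R$. For $v\in\cU_0$ let $k=\alpha(c^v-\lambda)$ and
\[
Qf(x)=\EE^{h,v}_xZ_Tf(X_T).
\]
Since $k$ is bounded, the number $G=\alpha T(I^{\alpha,h}_x(v)-\lambda)$ is a limit point of $\frac1n\ln Q^n1(x)$. Put $\bar k=|\alpha|(\sup|c|+|\lambda|)$, and let $\Phi=V^\ell$, where $\ell>q$ and $e^{2\bar k-\gamma\ell}\le1/4$. By (Lyap), with $M=e^{2\bar k}C_\ell$,
\begin{equation}\label{drift}
Q\Phi\le\tfrac14\Phi+M\le\tfrac12\Phi+M1_{\{\Phi\le4M\}} .
\end{equation}
The freedom to increase $\ell$ is what allows an arbitrary risk factor.

\begin{lemma}\label{l6}
There are $\delta_0,\varepsilon_0,C>0$ such that the following holds for $0<\delta\le\delta_0$, $0\le\varepsilon\le\varepsilon_0$, $\theta>0$ and every $x$.

(i) If $Q(\psi+\delta\Phi)\le\theta(\psi+\delta\Phi)$, then $G\le\ln\theta$. If $Q(\psi-\delta\Phi)\ge\theta(\psi-\delta\Phi)$, then $G\ge\ln\theta$.

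(ii) If $Q\psi\le\psi+\varepsilon\Phi$, then $G\le C\varepsilon$. If $Q\psi\ge\psi-\varepsilon\Phi$, then $G\ge-C\varepsilon$.
\end{lemma}

\begin{proof}
(i) In the first case $\delta Q^n1\le\theta^n(\psi+\delta\Phi)$. For the second, let $\Gamma=\{V^2\le2C_2+2\}$, with $C_2$ from (Lyap). Choose $\delta_0$ so that $\inf_\Gamma(\psi-\delta_0\Phi)>0$. As $\ell>q$, the function $\psi-\delta\Phi$ is bounded above by some $M_\delta>0$. Hence $M_\delta Q^n1\ge\theta^n(\psi-\delta\Phi)$, and $Q^n1\ge\eta\theta^n$ on $\Gamma$ for some $\eta>0$. By (Lyap), for each $x$ there is $n_0$ such that $X_{n_0T}\in\Gamma$ with probability at least $1/2$. Then $Q^{n_0}1_\Gamma(x)>0$, and $Q^{n+n_0}1(x)\ge\eta\theta^nQ^{n_0}1_\Gamma(x)$ gives the claim.

(ii) By (\ref{drift}), $Q\Phi\le\frac12\Phi+M'\psi$ for some $M'$. Let $\delta_1=\min(\delta_0,1/(4M'))$, $\varepsilon_0=\delta_1/8$ and $4\varepsilon<\delta\le\delta_1$. In the two cases we have, respectively,
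\begin{align*}
Q(\psi+\delta\Phi)&\le(1+\delta M')\psi+\tfrac34\delta\Phi\le(1+\delta M')(\psi+\delta\Phi),\\
Q(\psi-\delta\Phi)&\ge(1-\delta M')\psi-\tfrac34\delta\Phi\ge(1-\delta M')(\psi-\delta\Phi).
\end{align*}
Apply (i) and let $\delta\downarrow4\varepsilon$.
\end{proof}

\begin{theorem}\label{t2}
Assume (Lyap), (Per), (Sm), (Reg) and (Cont). Let $c$ be bounded, $\alpha\ne0$, and let $u\in\cU_0$ satisfy (Eig). Then $I^\alpha_x(u)=\lambda$. For every sufficiently large $r$ there is $C$ such that, for all $v\in\cU_0$, $0\le h\le h_0$ and $x\in E$,
\begin{equation}
|I^{\alpha,h}_x(v)-I^\alpha_x(u)|\le C\big(h^{1-\kappa}+\rho_r(u,v)\big).
\end{equation}
The threshold for $r$ and the constant $C$ depend on $u$ only through the constants in (Eig). Under the assumptions of Lemma \ref{l3}, $I^{\alpha,h_n}_x(u_n)\to I^\alpha_x(u)$ whenever $\cU_0\ni u_n\to u$ pointwise and $0\le h_n\to0$.
\end{theorem}

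\begin{proof}
Put $\varepsilon=h^{1-\kappa}+\rho_r(u,v)$, where $r\ge q$. We have
\[
L^v\psi+k\psi=\Delta:=(B^v-B^u)\psi+\alpha(c^v-c^u)\psi,\qquad|\Delta|\le CV^rd_{u,v}.
\]
Choose $\ell\ge3r+1$. Then (\ref{dyn}) and (\ref{occ}) give $|Q\psi-\psi|\le C'\varepsilon\Phi$. If $C'\varepsilon\le\varepsilon_0$, Lemma \ref{l6}(ii) yields $|I^{\alpha,h}_x(v)-\lambda|\le C\varepsilon$. Otherwise the same bound follows from $|I^{\alpha,h}_x(v)|\le\sup|c|$. The case $v=u$, $h=0$ identifies $\lambda$, and the last claim follows from Lemma \ref{l3}.
\end{proof}

\section{Controlled diffusions}

Consider Example \ref{ex1} with $V(x)=(1+|x|^2)^{1/2}$, so that $V(x+z)\le2V(x)V(z)$. Fix $p\in(d,\infty)$, and let $O_R$ be the ball of radius $R$ about $0$. We use the following classical facts.

(F1) The diffusion $dY=\sigma(Y)dW$ has a transition density $p_t(x,y)$ which is of class $C^{1,2}$ in $(t,x)$ and solves the backward equation. For $t\le2$ it satisfies \cite[Chapter IV, \S13]{LSU}
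\[
p_t+t^{1/2}|\nabla_xp_t|+t|D_x^2p_t|+t|\partial_tp_t|\le\Gamma_t(x-y),\qquad\Gamma_t(z)=Ct^{-d/2}e^{-|z|^2/(Ct)} .
\]

(F2) For each $R\ge2$ there is $\eta_R>0$ such that $P^u_t(x,dy)\ge\eta_R1_{O_R}(y)\,dy$ for all $u\in\cU$, $x\in O_R$ and $1/R\le t\le1$. This is Aronson's lower bound \cite{Ar} for the Dirichlet Green function of $O_{R+1}$. It applies because $\Sigma$ is Lipschitz, so that the generator has a divergence form with locally bounded drift.

(F3) For an operator with uniformly elliptic Lipschitz leading coefficients and bounded lower order coefficients, the $W^{2,p}$ norm of a strong solution on a ball is bounded by the $L^p$ norms of the solution and of the right hand side on the doubled ball \cite[Theorem 9.11]{GT}. By Sobolev's embedding the same holds for the $C^{1,1-d/p}$ norm. It\^o's formula is valid for functions in $W^{2,p}_{loc}$ \cite[Section 2.10]{K1}.

(F4) If a Markov kernel satisfies $PV^q\le\theta V^q+C$ with $\theta<1$, and is minorized on every ball by a nonzero measure, then it has a unique invariant probability measure, to which it converges geometrically in $\cB_q$. The constants depend only on these data (Harris' theorem, see \cite{HM}).

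\begin{proposition}\label{p2}
In Example \ref{ex1} there is $h_0=h_0(d,\Lambda)>0$ such that (Lyap), (Per), (Sm), (Reg) and (Cont) hold, with $\kappa=1/2$ and $m(x,a,a')=|b(x,a)-b(x,a')|$. Every $u\in\cU_0$ satisfies (Poi) and, for bounded $c$ and any $\alpha\ne0$, also (Eig). The constants do not depend on $u$.
\end{proposition}

\begin{proof}
{\it Step 1: (Per) and (Sm).} Let $S_t$ have the density $p_t$, and put $K^a_t=b(\cdot,a)\cdot\nabla S_t$. The process (\ref{sde}) has moments of all orders, bounded on bounded time intervals. For bounded continuous $f$, (Per) is It\^o's formula for $S_{t-r}f(X_r)$. It extends to $\cB$ by a monotone class argument and dominated convergence. Write $\dot S_t=\partial_tS_t$. By (F1), the operators $S_t$, $t^{1/2}\nabla S_t$ and $t\dot S_t$ are uniformly bounded on $\cB_q$ for $t\le2$. For $0<s<t$ we have $\partial_t^2S_t=\dot S_{t-s}\dot S_s$ and $\partial_t^j\nabla S_t=\nabla S_s\,\partial_t^jS_{t-s}$. Taking $s=t/2$ gives (Sm).

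{\it Step 2: (Reg) and (Cont).} If $w\in W^{2,p}_{loc}\cap\cB$ and $\frac12\tr(\Sigma D^2w)=g$ a.e.\ for some $g\in\cB$, then It\^o's formula and localization show that $w\in\cD$ with $Aw=g$. We therefore use the letters $A$ and $L^u$ also for the differential operators.

Conversely, let $w\in\cD$ and $[w]_q\le1$. The functions $S_\varepsilon w$ are of class $C^2$, satisfy $\frac12\tr(\Sigma D^2S_\varepsilon w)=S_\varepsilon Aw$, and converge to $w$ locally uniformly as $\varepsilon\to0$. By (F3), the $W^{2,p}$ norm of $w$ on the unit ball about $z$ is at most $CV^q(z)$, and $\nabla S_\varepsilon w\to\nabla w$. Since $V^{-p}$ is integrable, we get
\begin{equation}\label{sob}
B^aw=b(\cdot,a)\cdot\nabla w,\qquad\|\nabla w\|_q\le C,\qquad\|V^{-q-1}D^2w\|_{L^p}\le C .
\end{equation}
This gives (Cont). As $b$ is Lipschitz, $|S_sB^aw-B^aw|\le\omega$ for all $a$, where
\[
\omega(x)=C\sqrt s\,V^q(x)+CV(x)\int\Gamma_s(z)\,|\nabla w(x+z)-\nabla w(x)|\,dz .
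\]
By (\ref{sob}), $\|V^{-q-1}(\nabla w(\cdot+z)-\nabla w)\|_{L^p}\le C|z|V^{q+1}(z)$. Minkowski's inequality then gives $\|V^{-q-2}\omega\|_{L^p}\le C\sqrt s$. By H\"older's inequality, $\|S_tf\|_r\le Ct^{-d/(2p)}\|V^{-r}f\|_{L^p}$. Since $\frac12+\frac d{2p}<1$, it follows that
\begin{equation}\label{NLp}
N_r(f)\le C\|V^{-r}f\|_{L^p}.
\end{equation}
Applied to $\omega$, this proves (Reg).

{\it Step 3: (Lyap).} Let $D_t$ and $\zeta_t$ be the suprema over $s\in[\ut,t]$ of $|X_s-X_\ut|$ and of $|\int_\ut^s\sigma(X_r)dW_r|$. Each moment of $\zeta_t$ is bounded uniformly in $t$ and $h\le1$. We have $D_t\le\Lambda h(1+|X_t|+2D_t)+\zeta_t$, so $D_t\le ChV(X_t)+2\zeta_t$ when $h\le1/(4\Lambda)$. The function $F_a(x)=x\cdot b(x,a)+\Lambda^{-1}|x|^2$ satisfies $|F_a(x)-F_a(y)|\le C|x-y|(V(x)+|x-y|)$, and $F_{a_t}(X_\ut)\le\Lambda$ by (\ref{diss}). Therefore, for $h\le h_0(d,\Lambda)$,
\[
X_t\cdot b(X_t,a_t)\le C(1+\zeta_t^2)-V^2(X_t)/(2\Lambda).
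\]
By Young's inequality the It\^o drift of $V^q(X_t)$ is at most $-\gamma qV^q(X_t)+C_q(1+\zeta_t^q)$, where $\gamma=1/(4\Lambda)$. This gives (Lyap). For $h=0$ the same computation reads
\begin{equation}\label{LV}
L^uV^q\le-\gamma qV^q+C_q .
\end{equation}

{\it Step 4: (Poi).} First, let $w\in W^{2,p}_{loc}$ satisfy $L^uw=f$ a.e., with $\|w\|_q+\|f\|_q\le1$. Rescale the ball of radius $1/V(x)$ about $x$ to the unit ball. The drift becomes bounded, so (F3) gives $|\nabla w(x)|\le CV^{q+1}(x)$. Choosing $Aw=f-b(\cdot,u(\cdot))\cdot\nabla w$, we conclude that
\begin{equation}\label{dom}
w\in\cD,\qquad L^uw=f\ \text{everywhere},\qquad[w]_{q+2}\le C .
\end{equation}
By (Lyap), (F2) and (F4), inequality (\ref{geo}) holds uniformly in $u\in\cU_0$. Let $\|f\|_q\le1$ and $\mu^u(f)=0$. The functions $w_\eta=\int_0^\infty e^{-\eta t}P^u_tf\,dt$, $\eta\ge0$, are bounded in $\cB_q$. For $\eta>0$ the equation $L^uw-\eta w=-f$ has a solution in $W^{2,p}(O_n)$ with zero boundary values \cite[Theorem 9.15]{GT}. By It\^o's formula these solutions converge to $w_\eta$, pointwise and locally boundedly. Using (F3), let $n\to\infty$ and then $\eta\to0$. We obtain $w_0\in W^{2,p}_{loc}$ and $L^uw_0=-f$ a.e. Now (\ref{dom}) gives (Poi).

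{\it Step 5: (Eig).} We pass to the limit in Dirichlet eigenproblems, as in \cite{ABS}. By \cite[Theorem 2.1 and Lemma 1.1]{BNV} there are numbers $\theta_n$ with $-C\le\theta_n\le|\alpha|\sup|c|$, and positive functions $\psi_n\in W^{2,p}_{loc}(O_n)\cap C(\overline{O_n})$ vanishing on $\partial O_n$, such that $(L^u+\alpha c^u-\theta_n)\psi_n=0$. Normalize by $\psi_n(0)=1$. Harnack's inequality \cite[Corollary 9.25]{GT} gives $C_R^{-1}\le\psi_n\le C_R$ on $O_R$ for $n>2R$.

By (\ref{LV}) we can choose $q$, and then $R$, independently of $n$ and $u$, so that $(L^u+\alpha c^u-\theta_n)V^q\le0$ outside $O_R$. In $O_n\setminus\overline{O_R}$ the quotient $\psi_n/V^q$ then solves an elliptic equation with nonpositive zero order coefficient. The maximum principle \cite[Theorem 9.1]{GT} gives $\psi_n\le CV^q$. By (F3), a subsequence of $(\theta_n,\psi_n)$ converges to a solution $(\theta,\psi)$ on $\R^d$ with the same bounds. Put $\lambda=\theta/\alpha$ and use (\ref{dom}).
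\end{proof}

\begin{theorem}\label{t3}
In Example \ref{ex1}, let $c$ be Borel and of polynomial growth in $x$, uniformly in the action. For $v\in\cU_0$ and $0\le h\le h_0$ the process $(X_\ut)$ has a unique invariant probability measure $\mu^v_h$. For all $q,r\ge2$ and $p\in(d,\infty)$ there is $C$ such that, for all $u,v\in\cU_0$, $0\le h\le h_0$ and $x\in\R^d$,
\begin{equation}\label{t3a}
|J^h_x(v)-J_x(u)|+\|\mu^v_h-\mu^u\|_q\le C\big(\sqrt h+\|V^{-r}d_{u,v}\|_{L^p}\big),
\end{equation}
where $d_{u,v}(x)=|b(x,u(x))-b(x,v(x))|+|c^u(x)-c^v(x)|$. If $c$ is bounded, then for each $\alpha\ne0$ the same bound holds for $|I^{\alpha,h}_x(v)-I^\alpha_x(u)|$.
\end{theorem}

\begin{proof}
For $h>0$, (F2) for constant controls minorizes the kernel of $(X_{nh})$ on every ball. So (F4) gives existence and uniqueness of $\mu^v_h$; the case $h=0$ was treated in Step 4. By (\ref{NLp}), $\rho_{r'}(u,v)\le C\|V^{-2r'}d_{u,v}\|_{L^p}\le C\|V^{-r}d_{u,v}\|_{L^p}$ for $r'\ge r$. Apply Proposition \ref{p2} and Theorems \ref{t1} and \ref{t2} with a large $r'$.
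\end{proof}

\begin{remark}
For the functionals, weak convergence of controls is enough. Let $u_n,u\in\cU_0$, and suppose that $b(\cdot,u_n(\cdot))\to b(\cdot,u(\cdot))$ and $c^{u_n}\to c^u$ as distributions. The proofs of Theorems \ref{t1} and \ref{t2} use $\rho_r$ only to bound $N_{3r}(\Delta)$. The functions $\Delta_n$ corresponding to $v=u_n$ are bounded in $\cB_{2r}$ and tend weakly to $0$. By (F1), $S_t\Delta_n\to0$ locally uniformly, hence in $\cB_{3r}$. So $N_{3r}(\Delta_n)\to0$, and $I^{\alpha,h_n}_x(u_n)\to I^\alpha_x(u)$ for any $h_n\to0$.
\end{remark}

We record two further models, both with $V\equiv1$ and $\cU_0=\cU$.

\begin{example}\label{ex2}
On the torus $(\R/2\pi\mathbb Z)^d$ let $dX_t=b(X_t,a_t)dt+dN_t$. Here $b$ is continuous, and Lipschitz in $x$ uniformly in $a$, and $N$ is the L\'evy process with $\EE e^{iz\cdot N_t}=e^{-t|z|^\beta}$, $1<\beta\le2$. For $\beta<2$ and $h=0$, weak existence and uniqueness are proved in \cite{CW}. Let $S_t$ be the semigroup of $N$, $K^a_t=b(\cdot,a)\cdot\nabla S_t$ and $\kappa=1/\beta$. Then (Per) follows from It\^o's formula and (Sm) from scaling. By (\ref{B}), $B^aw=b(\cdot,a)\cdot Dw$ with $Dw=\nabla S_1w-\int_0^1\nabla S_tAw\,dt$, which gives (Cont). The operator $(S_s-I)\nabla S_t=\nabla(S_{t+s}-S_t)$ has norm at most $Ct^{-\kappa}\min(1,s/t)$, so $|S_sDw-Dw|\le Cs^{1-\kappa}[w]_q$. The variation of $b$ adds at most $C\EE|N_s|[w]_q\le Cs^{1-\kappa}[w]_q$, as $\kappa\ge1/2$. Thus (Reg) holds with a constant $\omega$.

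For $\beta<2$ we have $|K^a_t|(x,\cdot)\le Ct^{-\kappa}S_t(x,\cdot)$ by the gradient bound for stable densities in \cite{BoJ}. Iterating (Per) gives $\frac12S_t\le P^u_t\le\frac32S_t$ for small $t$, and so (\ref{ratio}) holds uniformly in $u$. For $\beta=2$ it follows from the two-sided Gaussian bounds of \cite{Ar}. By Lemma \ref{l5}, Theorems \ref{t1} and \ref{t2} give the rate $h^{1-1/\beta}$ uniformly over $\cU$.
\end{example}

\begin{example}
Let (\ref{sde}) be normally reflected in a bounded smooth domain. The Neumann heat kernel satisfies (F1) \cite{GM}, and the $W^{2,p}$ estimate holds up to the boundary for functions with zero normal derivative \cite{ADN}. Steps 1 and 2 above then give (Per), (Sm), (Reg) and (Cont) with $\kappa=1/2$; in the definition of $\omega$ one uses an extension of $\nabla w$ to $W^{1,p}(\R^d)$. So Theorems \ref{t1} and \ref{t2} apply to every $u$ that satisfies (\ref{ratio}). For this condition see Example 2 of \cite{S}.
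\end{example}

We return to Example \ref{ex1} and consider optimal controls. Assume

\ass{Opt}{Inequality (\ref{diss}) holds for all $u\in\cU$. The gradient $\nabla_xb(\cdot,a)$ exists and is Lipschitz, uniformly in $a$. The reward is continuous in $a$ and locally Lipschitz in $x$, with $|c|+|\nabla_xc|\le CV^q$ for some $q$.}

\begin{theorem}\label{t4}
In Example \ref{ex1} assume (Opt). Let $\alpha\in\R$, with $c$ bounded if $\alpha\ne0$. Then $\lambda^*=\sup_{u\in\cU}I^\alpha_x(u)$ is attained. There is $C$ such that for every $u$ attaining it, every $v\in\cU$, $0\le h\le h_0$ and $x\in\R^d$,
\begin{equation}
|I^{\alpha,h}_x(u)-\lambda^*|\le Ch,\qquad I^{\alpha,h}_x(v)\le\lambda^*+Ch .
\end{equation}
\end{theorem}

\begin{proof}
For $u\in\cU$ put $\lambda_u=I^\alpha_x(u)$. If $\alpha=0$, let $w_u$ solve the Poisson equation for $c^u$, and put $\psi_u=1$. If $\alpha\ne0$, take $\psi_u$ from (Eig), and put $w_u=\psi_u/\alpha$. Define
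\[
H_u(x,a)=b(x,a)\cdot\nabla w_u(x)+(c(x,a)-\lambda_u)\psi_u(x),\qquad
\Delta_u=Aw_u+\max_aH_u(\cdot,a).
\]
In both cases $Aw_u(x)+H_u(x,u(x))=0$, so $\Delta_u\ge0$.

{\it Step 1: policy improvement.} We claim that for $R,\varepsilon>0$ there is $\eta>0$ such that $\int_{O_R}\Delta_u\ge\varepsilon$ implies $\lambda^*\ge\lambda_u+\eta$. Let $v(x)$ be a Borel maximizer of $H_u(x,\cdot)$, so that $L^vw_u+(c^v-\lambda_u)\psi_u=\Delta_u$. If $\alpha=0$, then $\lambda_v-\lambda_u=\mu^v(\Delta_u)=\mu^v(P^v_1\Delta_u)$. The claim follows from (F2) and $\mu^v(V^2)\le C$.

If $\alpha\ne0$, form $Q$ with this $v$, with $h=0$ and with $\lambda=\lambda_u$. By (\ref{prod}), $Q\psi_u=\psi_u+\alpha F$, where $F(x)=\int_0^1\EE_x^{0,v}Z_t\Delta_u(X_t)\,dt\ge0$. By (F2), $F\ge\eta_1>0$ on $\{\Phi\le4M\}$. So (\ref{drift}) gives $Q\Phi\le\frac12\Phi+MF/\eta_1$. Take $\delta=\min(\delta_0,|\alpha|\eta_1/M)$. Since $\psi_u\le C\Phi$, there is $\eta_2>0$, independent of $u$, such that
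\begin{align*}
Q(\psi_u+\delta\Phi)&\le\psi_u+\tfrac\delta2\Phi\le(1-\eta_2)(\psi_u+\delta\Phi)&&\text{if }\alpha<0,\\
Q(\psi_u-\delta\Phi)&\ge\psi_u-\tfrac\delta2\Phi\ge(1+\eta_2)(\psi_u-\delta\Phi)&&\text{if }\alpha>0.
\end{align*}
In both cases Lemma \ref{l6}(i) gives a positive lower bound for $\lambda_v-\lambda_u$.

{\it Step 2: the Bellman equation.} Let $\lambda_{u_n}\to\lambda^*$. By Step 1, $\Delta_{u_n}\to0$ in $L^1_{loc}$. By Proposition \ref{p2}, a subsequence of $w_{u_n}$ converges to some $w$, in $C^1_{loc}$ and weakly in $W^{2,p}_{loc}$. Let $\psi$ and $H$ be the corresponding limits; all bounds are inherited. Then $w\in\cD$, and we may take
\[
Aw=g:=-\max_aH(\cdot,a).
\]
A Borel maximizer $u^*$ of $H$ satisfies $L^{u^*}w+(c^{u^*}-\lambda^*)\psi=0$. Hence $\lambda_{u^*}=\lambda^*$, by Dynkin's formula if $\alpha=0$ and by Theorem \ref{t2} otherwise. Now let $u$ be any optimal control, and repeat the construction with $u_n=u$. We obtain $w$ such that
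\begin{equation}\label{bell}
g+H(\cdot,a)\le0\ \text{ everywhere for all }a,\qquad g(x)+H(x,u(x))=0\ \text{ for a.e. }x .
\end{equation}

{\it Step 3: regularity.} In this step a norm is called polynomially bounded if its value on the unit ball about $z$ is at most $CV^q(z)$ for some $q$. By (F3), a H\"older norm of $\nabla w$ is polynomially bounded. The same is then true of $H(\cdot,a)$, uniformly in $a$, and hence of $g$. By interior regularity and the Schauder estimate \cite[Theorems 9.19 and 6.2]{GT}, $w\in C^2$ and $D^2w\in\cB$. Consequently $g$, as a minimum of uniformly locally Lipschitz functions, is locally Lipschitz, with $|\nabla g|\le CV^q$. Theorem 9.19 of \cite{GT} now gives $w\in W^{3,p}_{loc}$, and
\[
A\partial_iw=\partial_ig-\tfrac12\tr(\partial_i\Sigma\,D^2w)
\]
has polynomial growth. By (Opt) and the product rule, $B^aw\in\cD$ and $[B^aw]_q\le C$ for some $q$, uniformly in $a$.

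The kernels $\nabla_xp_t(x,\cdot)$ and $\partial_tp_t(x,\cdot)$ have integral zero. Subtracting $g(x)$ and using (F1), we get $\|\nabla S_tg\|_q\le C$ and $\|\dot S_tg\|_q\le Ct^{-1/2}$. Therefore $\partial_t^2\nabla S_tg=\nabla S_{t/3}\dot S_{t/3}\dot S_{t/3}g$ has norm at most $Ct^{-2}$. Thus a fixed multiple of $w$ satisfies the additional assumptions of Proposition \ref{p1}.

{\it Step 4: the estimates.} For $v\in\cU$, let $\mathcal E^v(x)$ be the expression inside the modulus in (\ref{block}) if $\alpha=0$, and $(Q\psi-\psi)(x)/\alpha$ if $\alpha\ne0$, both with $\lambda=\lambda^*$. Proposition \ref{p1} with $k=\alpha(c^v-\lambda^*)$ gives
\[
\Big|\mathcal E^v(x)-\int_0^T\EE_x^{h,v}Z_\ut\big(g(X_\ut)+H(X_\ut,v(X_\ut))\big)dt\Big|\le ChV^{q+3}(x).
\]
By (\ref{bell}), $\mathcal E^v\le ChV^{q+3}$. By (Per), the law of $X_{ih}$ is absolutely continuous for $i\ge1$. So for $v=u$ only the grid point $0$ contributes to the integral, and $|\mathcal E^u|\le ChV^{q+3}$ after increasing $q$ if necessary. For $\alpha=0$, sum over blocks as in Theorem \ref{t1}. For $\alpha\neq0$, argue as in Theorem \ref{t2}. The one-sided bound uses the first part of Lemma \ref{l6}(ii) when $\alpha>0$, and the second part when $\alpha<0$.
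\end{proof}

\section{Sharpness of the rates}

\begin{theorem}\label{t5}
(a) In Example \ref{ex2} let $d=1$, $U=[-1,1]^2$, $b(x,a)=a_1$ and $c(x,a)=a_2$. For every $\beta\in(1,2]$ and $\alpha\in\R$ there is $\eta>0$ such that, for all small $h$,
\[
\sup_{u\in\cU}|I^{\alpha,h}_x(u)-I^\alpha_x(u)|\ge\eta h^{1-1/\beta}.
\]

(b) There is a model as in Theorem \ref{t3}, with $\cU_0=\cU$ and linear reward, in which an optimal control satisfies $J_x(u)-J^h_x(u)\ge\eta\sqrt h$ for some $\eta>0$ and all small $h$.

(c) There is a model as in Theorem \ref{t4} in which an optimal control satisfies $J_x(u)-J^h_x(u)\sim h/(2\sqrt\pi)$.

(d) For $dX_t=-X_t\,dt+\sqrt{a_t}\,dW_t$ on $\R$, with $U=[1,3]$ and $c(x,a)=a$, the supremum of $|J^h_x(u)-J_x(u)|$ over smooth controls is at least $2-\sqrt3$ for every $h>0$.
\end{theorem}

\begin{proof}
(a) Let $n=\lceil(3/h)^{1/\beta}\rceil$, $u(x)=(\cos nx,\sin nx)$ and $\lambda=n^{1-\beta}/3$. Suppose first that $\alpha\le0$. For the discretized process, $\chi_j=|\EE e^{inX_{jh}}|$ satisfies $\chi_{j+1}\le e^{-hn^\beta}(\chi_j+nh)$. Since $hn^\beta\ge3$,
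\[
\limsup_j\chi_j\le n^{1-\beta}\frac{hn^\beta}{e^{hn^\beta}-1}\le\frac\lambda2 .
\]
By Jensen's inequality $I^{\alpha,h}_x(u)\le\lambda/2$, and this remains true with an upper limit in the definition of the functional. For the continuous process put
\[
\varphi(x)=n^{-\beta}\sin nx+2^{-1-\beta}n^{1-2\beta}\cos2nx .
\]
As $A$ multiplies $e^{inx}$ by $-n^\beta$, we have $L^u\varphi+c^u=\frac12n^{1-\beta}+O(n^{2-2\beta})$, while $\varphi=O(n^{-\beta})$. Hence for small $h$
\[
L^u\varphi+(c^u-\lambda)\psi\ge0,\qquad\psi:=1+\alpha\varphi\in[1/2,2].
\]
For $\alpha=0$, Dynkin's formula gives $J_x(u)\ge\lambda$. For $\alpha<0$ we have $L^u\psi+\alpha(c^u-\lambda)\psi\le0$. Then (\ref{prod}) gives $\EE e^{\alpha\int_0^t(c^u(X_s)-\lambda)ds}\le4$, so $I^\alpha_x(u)\ge\lambda$. The gap is at least $\lambda/2$, which is of order $h^{1-1/\beta}$. For $\alpha>0$ use the control $(\cos nx,-\sin nx)$. Its finite horizon functionals are the negatives of those of $u$ with the risk factor $-\alpha$.

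(b), (c) Let $U=[-1,1]$, $X=(Y,\tilde Y)$, $c((y,\tilde y),a)=\tilde y$, and
\[
dY_t=-Y_t\,dt+dW^1_t,\qquad d\tilde Y_t=\big(-\tilde Y_t+f(Y_t,a_t)\big)dt+dW^2_t .
\]
For both choices of $f$ below, (\ref{diss}) holds for all controls. Start the process from its invariant measure, so that $Y_t$ is centered Gaussian with variance $1/2$. The equality $\EE\tilde Y_h=\EE\tilde Y_0$ and its continuous time analogue give
\[
J^h_x(u)=\frac1{1-e^{-h}}\int_0^he^{s-h}\,\EE f(Y_s,u(X_0))\,ds,\qquad J_x(u)=\EE f(Y_0,u(X_0)).
\]
For (b) take $f(y,a)=-|y-a|$. The projection of $y$ onto $U$ is optimal, and $\lambda^*=-\EE\operatorname{dist}(Y_0,U)$. For $a\in U$,
\[
|Y_s-a|\ge\operatorname{dist}(Y_s,U)+1_{\{|Y_s|\le1\}}|Y_s-a| .
\]
Given $X_0$ with $|Y_0|\le1/2$, and for small $s$, the variable $Y_s$ has density at most $C/\sqrt s$ and lies in $U$ with probability at least $1/2$. So the last term has conditional mean at least $\eta'\sqrt s$ for every $a$, and $J^h_x(u)\le\lambda^*-\eta\sqrt h$.

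For (c) take $f(y,a)=ay$. Then $u=\operatorname{sign}y$ is optimal, and $\lambda^*=\EE|Y_0|=1/\sqrt\pi$. Since $\EE[Y_s\mid X_0]=e^{-s}Y_0$, we get $J^h_x(u)=\lambda^*h/(e^h-1)$.

(d) Let $u_n(x)=2+\cos nx$ and fix $h>0$. Given $X_{jh}$, the variable $X_{(j+1)h}$ is Gaussian with variance at least $(1-e^{-2h})/2$. Hence $|J^h_x(u_n)-2|\le e^{-n^2(1-e^{-2h})/4}\to0$. The continuous process has an invariant density proportional to $e^{-\Psi_n}/u_n$, where $\Psi_n(x)=\int_0^x2y/u_n(y)\,dy\ge x^2/3$. The mean of $1/(2+\cos)$ over a period is $1/\sqrt3$, so $\Psi_n(x)\to x^2/\sqrt3$. Therefore
\[
J_x(u_n)=\int e^{-\Psi_n}dx\Big/\int e^{-\Psi_n}u_n^{-1}dx\to\sqrt3 .\qedhere
\]
\end{proof}

\section{CONCLUSIONS}

When the control enters at order $\kappa<1$ and the assumptions of Sections 2--4 hold, holding a Borel Markov control over intervals of length $h$ changes both long run functionals by $O(h^{1-\kappa})$. The errors due to the step and to a change of control add, so the two limits of \cite{S} can be taken together. For the diffusions of Example \ref{ex1} the assumptions follow from conditions on the coefficients, the worst case order is $\sqrt h$, and under (Opt) optimal controls have order $h$. By Theorem \ref{t5}(b), a drift that is only Lipschitz is not enough for the last statement. By Theorem \ref{t5}(d), a controlled diffusion coefficient can destroy uniform convergence altogether.

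\end{document}
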